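# Continuous Kaleidoscopes: Near-Optimal Representations That Move Continuously With the Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Dao et al. showed that kaleidoscope matrices (K-matrices), which are products of butterfly factors with fixed supports, represent sparse and low-rank matrices with nearly the minimum number of parameters. Their parameters jump when a support changes. For low-rank matrices, such jumps are unavoidable in any product of dense factors with fewer than $n^2$ parameters.

We determine how far their representation can be made continuous. All $n\times n$ matrices with at most $s\ge n$ nonzeros have a continuous choice of $\tilde O(s)$ kaleidoscope parameters. All matrices of rank at most $r$ have a continuous choice of $\tilde O(nr)$ parameters. For sparse matrices we also find the price of stronger regularity: an $\alpha$-Hölder choice takes
$$\tilde\Theta\big(s\,(n^2/s)^{1/\lfloor 1/\alpha\rfloor}\big)$$
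parameters. The lower bound holds for every smooth parameterization, and K-matrices attain it.

## 1 Introduction

Choosing the support of a sparse matrix is a discrete problem. Dao et al. (2020) proposed K-matrices as a way to replace it with optimization over real parameters. They proved that $O(s\log n)$ parameters suffice for a matrix with $s\ge n$ nonzeros, $O(nr\log n)$ for rank $r$, and $O(ds\log s)$ for a linear circuit of size $s$ and depth $d$.

These theorems say that a smooth map from parameters to matrices reaches every structured matrix. They leave open whether nearby matrices can be given nearby parameters. This matters if the parameters are to follow a changing matrix, or are to be predicted from the matrix by another network. One would like the choice of parameters to be (i) *continuous* in the matrix, (ii) *economical* in the number of parameters, and (iii) *stable*, with a good modulus of continuity.

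There are two reasons to doubt that even (i) and (ii) are compatible. For sparse matrices, the known construction routes the nonzeros through switching networks, and an arbitrarily small new entry can flip the switches. A continuous rule must find room for any collection of tiny entries while barely disturbing the large ones. For low-rank matrices, the Borsuk–Ulam theorem forbids a continuous factorization $UV^T$ with inner dimension below $n$, even at rank one.

We show that K-matrices overcome both difficulties. They satisfy (i) and (ii) for sparse matrices (Section 2.3) and for low-rank matrices (Section 2.4). For sparse matrices we determine the tradeoff between (ii) and (iii) up to logarithmic factors, and no smooth parameterization does better. Section 3 shows that continuity calls for the wide layers, depth and padding that K-matrices have.

## 2 A nearly-tight continuous choice of parameters

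We first recall K-matrices and define encoders. We then state the results and explain the main ideas. The proofs are in the appendices.

### 2.1 Background: K-matrices, networks

Matrices are real, $n\ge2$ is a power of two, and logarithms are to base two. The notations $\tilde O$ and $\tilde\Theta$ hide fixed powers of the logarithm of the matrix order. We write $\|\cdot\|_\infty$ for the largest absolute entry, and Lipschitz constants refer to this norm. Let $\Sigma_s$ be the set of $n\times n$ matrices with at most $s$ nonzeros.

**K-matrices.** A *butterfly factor* of order $N$ is supported on the pairs of indices that agree outside one specified bit. A *butterfly matrix* is a product of $\log N$ factors, one for each bit in order. The class $\mathcal{BB}^*$ consists of the products of a butterfly matrix with the transpose of another. The class $(\mathcal{BB}^*)^w_e$, of *width* $w$ and *expansion* $e$, consists of the upper-left $n\times n$ corners of products of $w$ such matrices of order $N=en$. It has $4wN\log N$ parameters.

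We use one result of Dao et al. (2020, Lemma I.1): *every $N\times N$ matrix with at most $N$ nonzeros is a product of four matrices in $\mathcal{BB}^*$ of order $N$.*

**Networks.** An *$L$-layer network* is a product $F_L\cdots F_1$ whose factors have prescribed supports. We view it as a graph with levels $0,\dots,L$ and a weight on each edge.

### 2.2 Encoders

**Definition 2.1.** A *parameterization* is a smooth map $\Phi:\mathbb R^P\to\mathbb R^{n\times n}$. An *encoder* for a set $\mathcal F$ of matrices is a map $E:\mathcal F\to\mathbb R^P$ with $\Phi(E(M))=M$ for all $M\in\mathcal F$. It is *$\alpha$-Hölder*, for $0<\alpha\le1$, if there is a $C$ such that
$$\|E(M)-E(M')\|_\infty\le C\|M-M'\|_\infty^\alpha\qquad\text{whenever }\|M-M'\|_\infty\le1.$$
It is a *K-encoder* if $\Phi$ multiplies out the factors of a fixed class $(\mathcal{BB}^*)^w_e$.

### 2.3 K-matrices encode sparse matrices with optimal regularity

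**Theorem 1.** *Let $n\le s\le n^2$, and let $1\le L\le\log n$ be an integer. Then $\Sigma_s$ has a K-encoder of width $9L$ with*
$$O\big(L^5\log^8 n\cdot s\,(n^2/s)^{1/L}\big)$$
*parameters. For an absolute constant $C$ and all $S,S'\in\Sigma_s$, it satisfies*
$$\|E(S)-E(S')\|_\infty\le 10\,\big(C\log^4 n\cdot\|S-S'\|_\infty\big)^{1/L}.$$
*In particular, $L=\log n$ gives a continuous K-encoder with $\tilde O(s)$ parameters.*

**Theorem 2.** *Let $1\le s\le n^2$. If a parameterization with $P$ parameters has an $\alpha$-Hölder encoder for $\Sigma_s$, then*
$$P\ge \tfrac16\, s\,(n^2/s)^{1/\lfloor1/\alpha\rfloor}.$$

The optimal size is therefore a step function of $\alpha$. For $s=n$ it begins as follows.

| Hölder exponent | $(\frac12,1]$ | $(\frac13,\frac12]$ | $(\frac14,\frac13]$ | continuity only |
|---|---|---|---|---|
| Parameters, up to logarithmic factors | $n^2$ | $n^{3/2}$ | $n^{4/3}$ | $n$ |

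For $n\le s\le n^{1.99}$, the best exponent available with $\tilde O(s)$ parameters is $\Theta(\log\log n/\log n)$.

The main step in Theorem 1 is a Lipschitz way of resolving hash collisions. Each active index competes for one bucket under each of several fixed hash functions. If the largest entry always won, a small entry could lose all its buckets. We therefore raise the priority of every endangered index, *including those whose entries are still zero*. This endangers others, but their number halves in each round. In the end, every active index wins almost all its buckets by a definite margin.

This rule splits a sparse matrix into polylogarithmically many Lipschitz pieces, each of which passes through a fixed network without interference. Spreading each entry over the $L$ edges of its path gives the exponent $1/L$. Once the hash functions are fixed, the encoder is an explicit formula.

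### 2.4 All low-rank matrices have a continuous K-encoder

**Theorem 3.** *For $1\le r\le n$, the set of $n\times n$ matrices of rank at most $r$ has a continuous K-encoder with $\tilde O(nr)$ parameters.*

This is optimal up to logarithmic factors, since the set contains a subspace of dimension $nr$. Continuity holds everywhere, including at repeated singular values and where the rank drops.

The proof never chooses a basis of an $r$-dimensional subspace. It keeps vectors in redundant coordinates, and shows that a linear map needed only on such a subspace can be replaced, continuously, by a sparse matrix. This writes a low-rank matrix as a product of $O(\log n)$ sparse matrices with moving supports. Theorem 1 then makes the supports fixed.

### 2.5 Extensions

**Circuits with changing wiring.** Dao et al. describe a circuit of size $s$ and depth $d$ by $d+1$ matrices of order $m=O(s)$, each with at most $2m$ nonzeros. The passage from this description to a K-matrix can be made continuous.

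**Corollary 4.** *Let $m\ge n$ be a power of two. There is a continuous map that takes each tuple $(S_1,\dots,S_d)$ of $m\times m$ matrices, with at most $2m$ nonzeros each, to $\tilde O(dm)$ kaleidoscope parameters representing the upper-left $n\times n$ corner of $S_d\cdots S_1$.*

So any trajectory in which wires fade out and others grow in can be followed inside one fixed architecture. The parameters depend only on the current circuit and not on its history.

## 3 What continuity requires

We prove three restrictions that hold with no assumption on the modulus of continuity. The first is a standard consequence of the Borsuk–Ulam theorem.

**Proposition 5 (wide layers).** *If a network has a continuous encoder for the rank-one matrices, then each of its levels has at least $n$ nodes. In particular, a product of dense factors needs at least $n^2$ weights.*

Say that an encoder into a network has *gain* at most $K$ if $\big\||F_L|\cdots|F_1|\big\|_\infty\le K\|M\|_\infty$ for every encoded $M$, where absolute values are entrywise. Without continuity, rank-one matrices have an encoder with two layers, $2n$ weights and gain one.

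**Proposition 6 (depth).** *An $L$-layer network with a continuous encoder of gain at most $K$ for the rank-one matrices has at least $\frac n2\big(\frac n{2K}\big)^{1/L}$ weights.*

Finally, every matrix is a K-matrix of expansion one if the width is large enough (Dao et al., 2020). That statement has no continuous version.

**Proposition 7 (padding).** *For $n\ge8$ and $s\ge n+12$, there is no continuous encoder of $\Sigma_s$ into $(\mathcal{BB}^*)^w_1$, for any $w$.*

## 4 Conclusion

The kaleidoscope representations of sparse and low-rank matrices can be made continuous at a polylogarithmic cost. For $n\le s\le n^{1.99}$, any fixed Hölder exponent has a polynomial cost, and K-matrices come within logarithmic factors of the least possible.

We have not optimized the logarithmic factors, and we do not know whether $O(s\log n)$ parameters allow continuity. Corollary 4 gives continuity in the circuit. Whether all matrices with small circuits have a small encoder that is continuous in the matrix itself remains open.

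## A Related Work

### A.1 Butterfly representations

The closest work is Dao et al. (2020). Its constructions choose permutations from the support, or choose a rank factorization, and are discontinuous. The Monarch hierarchy (Dao et al., 2022) inherits its expressivity from them. Le et al. (2024) and Persson et al. (2026) give approximation algorithms for butterfly classes defined by low-rank blocks. We know of no earlier continuous encoder of near-optimal size, into any fixed linear network, for all sparse or all low-rank matrices.

### A.2 Continuous parameter selection

Continuous selection is a standard requirement in nonlinear approximation (DeVore et al., 1989). It can change the optimal rates for neural networks (Yarotsky, 2018). Cohen et al. (2022) study Lipschitz encoders with Lipschitz decoders. Compressed sensing supplies such a pair for sparse vectors, with a nonsmooth decoder, so the smoothness of $\Phi$ is essential in Theorem 2. The homotopy obstruction in Proposition 7 is of the kind familiar from continuous factorization into elementary matrices (Vaserstein, 1988).

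### A.3 Techniques

The size $n^{1+1/L}$ is classical, up to logarithmic factors, for depth-$L$ switching networks, both offline (Pippenger and Yao, 1982) and online (Feldman et al., 1988). Our networks have the same general shape, and protecting endangered inputs is an idea from the latter paper. The halving argument comes from Buhrman et al. (2002). The addition here is a rule that is Lipschitz in real weights and has no memory.

The polynomial count in Theorem 2 is the method of Shoup and Smolensky (1996); see also Kumar and Volk (2019). Lemma E.1 combines the elastic-net penalty (Zou and Hastie, 2005) with the dimension argument for the rigidity of generic matrices (Valiant, 1977). Deleting a few nodes to limit what each output sees, as in Proposition 6, also follows Valiant.

## B Networks in the $\mathcal{BB}^*$ Hierarchy

The following lemma lets us work with networks from here on.

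**Lemma B.1.** *Let $N\ge n$ be a power of two. Consider an $L$-layer network with $n$ inputs, $n$ outputs, at most $N$ nodes per level and at most $N$ edges per layer. Its matrix has a representation in $(\mathcal{BB}^*)^{9L}_{N/n}$ in which every parameter is either a fixed constant or one of the network's weights.*

*Proof.* After padding with zeros, a layer with weight vector $\omega$ equals $U\operatorname{diag}(\omega)V$. Here $V$ copies node values onto outgoing edges, and $U$ adds edge values at their heads. Both are fixed matrices with at most $N$ nonzeros, so each has a fixed representation of width four. The diagonal matrix is a butterfly factor, and takes width one when the other factors are identities. ∎

## C Encoding Sparse Matrices

This appendix proves Theorem 1 and Corollary 4. For $L=1$, apply Lemma B.1 to a single dense layer. Assume from now on that $L\ge2$, and round $s$ up to a power of two. Put
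$$T=\log n+1,\qquad D=20\log n,\qquad \Delta=LTD,$$
and let $\Lambda$ be the least power of two that is at least $100LT$.

For $h:[n]\to[0,1)$ and a power of two $m$, the *$m$-bucket* of $j$ is $\lfloor mh(j)\rfloor$. Finer buckets determine coarser ones.

**Lemma C.1 (Lipschitz hashing).** *There are $h_1,\dots,h_\Delta:[n]\to[0,1)$ with the following property. For each power of two $k\le2n$, there is a $2T(T+1)$-Lipschitz map $x\mapsto(y_{c,j})_{c\in[\Delta],\,j\in[n]}$, defined on nonnegative vectors with at most $k$ nonzeros, such that $0\le y_{c,j}\le x_j$ and:*

*(a) for each $c$, the indices $j$ with $y_{c,j}>0$ lie in distinct $\Lambda k$-buckets of $h_c$;*

*(b) for each $j$, we have $y_{c,j}=x_j$ for all but at most $\Delta/L$ values of $c$.*

### C.1 The construction

Fix these hash functions. Let $q$ be the least power of two with $q^L\ge n^2/s$, and set
$$u_\ell=\min\{n,(s/n)q^\ell\},\qquad v_\ell=s/u_\ell\qquad(0\le\ell\le L).$$
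These are powers of two between $1$ and $n$, and $u_L=n$.

For $c,c'\in[\Delta]$, assign to each position $(i,j)$ the path $z_0,\dots,z_L$ with $z_0=j$, $z_L=i$, and
$$z_\ell=\big(\lfloor\Lambda u_\ell\, h_c(i)\rfloor,\ \lfloor2\Lambda v_\ell\, h_{c'}(j)\rfloor\big)\qquad(0<\ell<L).$$
Let $\mathcal N_{c,c'}$ be the network formed by these paths, with $z_\ell$ on level $\ell$.

An edge between hidden levels $\ell$ and $\ell+1$ is determined by its column bucket at level $\ell$ and its row bucket at level $\ell+1$. There are at most $2\Lambda^2v_\ell u_{\ell+1}\le2\Lambda^2sq$ such edges. The first and last layers have at most $n\Lambda u_1$ and $2n\Lambda v_{L-1}$ edges, and both obey the same bound.

**Definition C.1.** A matrix *fits* $\mathcal N_{c,c'}$ with *pivot* $p\in[L]$ if the following holds. Whenever the paths of two nonzero entries meet on level $\ell$, the entries lie in the same column if $\ell<p$, and in the same row if $\ell\ge p$.

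**Lemma C.2.** *Every $S\in\Sigma_s$ has a decomposition*
$$S=\sum_{t=0}^{\log n}\ \sum_{c,c'\in[\Delta]}S^{t,c,c'}$$
*in which $S^{t,c,c'}$ fits $\mathcal N_{c,c'}$ with a pivot that depends only on $t$. Each map $S\mapsto S^{t,c,c'}$ is $O(\log^4n)$-Lipschitz.*

**Lemma C.3.** *The matrices that fit $\mathcal N_{c,c'}$ with a given pivot have an encoder $\omega$ into this network with $\|\omega(A)-\omega(A')\|_\infty\le10\|A-A'\|_\infty^{1/L}$.*

*Proof of Theorem 1.* Take one copy of $\mathcal N_{c,c'}$ for each triple $(t,c,c')$, with common inputs and outputs. Give it the weights $\omega(S^{t,c,c'})$. The resulting network computes $S$, and its weights satisfy the stated estimate. The number of edges per layer, and hence of nodes per level, is at most
$$2T\Delta^2\Lambda^2sq=O\big(L^4\log^7n\cdot s(n^2/s)^{1/L}\big).$$
Round this up to a power of two $N$. Lemma B.1 gives $36LN\log N$ parameters, and $\log N=O(\log n)$. ∎

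*Proof of Corollary 4.* Use the network just constructed, with order $m$, sparsity $2m$ and $L=\log m$, for each $S_i$. Concatenate these networks, keep the first $n$ inputs and outputs, and apply Lemma B.1. ∎

### C.2 Proofs of the lemmas

*Proof of Lemma C.1.* Choose all values $h_c(j)$ independently and uniformly. For a given $k$, say that distinct indices *collide under $c$* if they have the same $\Lambda k$-bucket of $h_c$. For $A\subseteq[n]$, let $\partial A$ be the set of all $j\in[n]$ that collide with some element of $A\setminus\{j\}$ under more than $D$ values of $c$. We first arrange that, for every $k$,
$$|\partial A|\le|A|/2\qquad\text{whenever }|A|\le k.\tag{1}$$

Fix $A$ of size $1\le a\le k$ and $B$ of size $\lfloor a/2\rfloor+1\le a$. Put $U=A\cup B$. Call $(c,j)\in[\Delta]\times U$ a *repeat* if $j$ collides under $c$ with a smaller element of $U$. If $B\subseteq\partial A$, more than $aD/2$ pairs take part in collisions within $U$, and at least half of them are repeats.

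Expose the hash values in increasing order of $j$. Each pair is a repeat with conditional probability at most $2/\Lambda$. With $g=aD/4=5a\log n$, we get
$$\Pr[B\subseteq\partial A]\le\binom{2a\Delta}{g}\Big(\frac2\Lambda\Big)^g\le\Big(\frac{48LT}{\Lambda}\Big)^g\le n^{-5a}.$$
There are at most $n^{2a}$ choices of $(A,B)$ and $\log n+2$ choices of $k$. The total failure probability is at most $(\log n+2)/(n^3-1)<1$. Fix hash functions satisfying (1).

For a nonnegative vector $\nu$, let $r_{c,j}(\nu)$ be the largest $\nu_{j'}$ over the indices $j'$ that collide with $j$ under $c$, or zero if there are none. Let $Q(\nu)_j$ be the $(D+1)$-st largest of $r_{1,j}(\nu),\dots,r_{\Delta,j}(\nu)$. Both maps are 1-Lipschitz, and $\operatorname{supp}Q(\nu)=\partial(\operatorname{supp}\nu)$.

Set $\nu^0=x$ and $\nu^{b+1}=Q(\nu^b)$. By (1), the support halves at each step, so $\nu^T=0$. Define
$$\mu_j=\max_{0\le b<T}(b+1)\nu^b_j,\qquad y_{c,j}=\min\big\{x_j,\ (T+1)\,(\mu_j-r_{c,j}(\mu))_+\big\}.$$
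The priority vector $\mu$ is $T$-Lipschitz in $x$, which gives the stated constant. If $y_{c,j}>0$, then $j$ has strictly the largest priority in its bucket. This proves (a).

For (b), fix $j$. For all but $TD=\Delta/L$ values of $c$, we have $r_{c,j}(\nu^b)\le\nu_j^{b+1}$ for every $b<T$. For such $c$,
$$r_{c,j}(\mu)=\max_{b<T}(b+1)\,r_{c,j}(\nu^b)\le\max_{b<T}(b+1)\nu_j^{b+1}\le\frac T{T+1}\mu_j .$$
Since $\mu_j\ge x_j$, it follows that $y_{c,j}=x_j$. ∎

*Proof of Lemma C.2.* For $\tau\ge0$, let $\operatorname{clip}(a,\tau)=\max\{-\tau,\min\{a,\tau\}\}$. Given $y_1,\dots,y_\Delta\ge0$ with $\max_c y_c\ge|a|$, we *split $a$ along $y$* by setting
$$a_c=\operatorname{clip}\big(a,\max_{b\le c}y_b\big)-\operatorname{clip}\big(a,\max_{b<c}y_b\big),$$
where an empty maximum is zero. The pieces sum to $a$ and are 2-Lipschitz in $(a,y)$. Also, $a_c=0$ if $a=0$ or $y_c=0$.

*Step 1: group by row sparsity.* Let $\tau_t(i)$ be the $2^t$-th largest absolute entry in row $i$, with $\tau_{\log n+1}(i)=0$. Put
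$$S^t_{ij}=\operatorname{clip}(S_{ij},\tau_t(i))-\operatorname{clip}(S_{ij},\tau_{t+1}(i)).$$
Then $S=\sum_tS^t$. A nonzero $S^t_{ij}$ requires $|S_{ij}|>\tau_{t+1}(i)$ and $\tau_t(i)>0$. Hence $S^t$ has fewer than $2^{t+1}$ nonzeros per row, and at most $\rho=\min\{n,s/2^t\}$ nonzero rows. Let the pivot $p$ be the least $\ell\ge1$ with $u_\ell\ge\rho$.

*Step 2: separate the rows.* Apply Lemma C.1 with $k=\rho$ to $x_i=\max_j|S^t_{ij}|$. Split each $S^t_{ij}$ along $(y_{c,i})_c$, which (b) permits. This gives $S^t=\sum_cS^{t,c}$. By (a), the nonzero rows of $S^{t,c}$ lie in distinct $\Lambda\rho$-buckets of $h_c$. So the fitting condition holds on all levels $\ell\ge p$.

*Step 3: separate the columns.* Let $1\le\ell<p$, and let $I$ be the set of rows in one $\Lambda u_\ell$-bucket of $h_c$. It contains at most $\rho/u_\ell$ nonzero rows of $S^{t,c}$. The vector $x_j=\max_{i\in I}|S^{t,c}_{ij}|$ therefore has at most $2^{t+1}\rho/u_\ell\le2v_\ell$ nonzeros. Apply Lemma C.1 with $k=2v_\ell$ to obtain numbers $y^{\ell,I}_{c',j}$.

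Write $I_\ell(i)$ for the set containing row $i$. Split $S^{t,c}_{ij}$ along
$$y_{c'}=\min\Big(\{|S^{t,c}_{ij}|\}\cup\{y^{\ell,I_\ell(i)}_{c',j}:1\le\ell<p\}\Big).$$
There are fewer than $L$ levels here, and each has at most $\Delta/L$ exceptional values of $c'$. So some $y_{c'}$ equals $|S^{t,c}_{ij}|$, and the split is valid.

Call the pieces $S^{t,c,c'}$. If two nonzero entries of a piece meet on a level $1\le\ell<p$, then (a) puts them in the same column. The condition on level $0$ is automatic. Splitting never enlarges a support, so the conclusion of Step 2 is preserved.

The three steps have Lipschitz constants at most $2$, $4T(T+1)$ and $4T(T+1)$. ∎

*Proof of Lemma C.3.* For an edge $f$, let $m_f$ be the largest $|A_{ij}|$ over the positions whose paths use $f$. Call the edges from level $p-1$ to level $p$ *pivot edges*. Give every other edge the weight $m_f^{1/L}$.

A pivot edge is used by at most one nonzero entry, since two would share both a column and a row. If that entry is $A_{ij}$, give the edge the weight
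$$A_{ij}\prod_f m_f^{-1/L},\tag{2}$$
where $f$ ranges over the other $L-1$ edges on the path of $(i,j)$. Unused pivot edges get weight zero.

Consider any input–output path whose weights are all nonzero, and let $(i,j)$ be the entry using its pivot edge. We show that it is the path of $(i,j)$. Suppose the two agree on a level $1\le\ell<p$. The incoming edge is used by a nonzero entry $(i',j')$, and fitting gives $j'=j$. The rows $i,i'$ share a bucket on level $\ell$, hence all coarser buckets. So the two paths agree on level $\ell-1$. The symmetric argument works forward from level $p$. By (2), the network therefore computes $A$.

Now let $\delta=\|A-A'\|_\infty>0$. Each $m_f$ changes by at most $\delta$, so non-pivot weights change by at most $\delta^{1/L}$. Expression (2) is the function $F(a,m)=a\prod_fm_f^{-1/L}$ on the convex set $\{m_f\ge|a|\text{ for all }f\}$, with $F=0$ when $a=0$. It satisfies $|F|\le|a|^{1/L}$.

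If $|A_{ij}|\le2\delta$, this bounds the change in $F$ by $5\delta^{1/L}$. Otherwise $|a|\ge\delta$ along the segment between the two arguments. There $\|\nabla F\|_1\le2\delta^{1/L-1}$, so the change is at most $2\delta^{1/L}$. A pivot weight is the sum of $F$ over the positions using that edge, and at most two of these are nonzero in $A$ or $A'$. The bound follows. ∎

## D The Lower Bound for Smooth Parameterizations

Theorem 2 follows from a local statement, which applies at every parameter point and allows a lower-order error.

**Lemma D.1.** *Let $\Phi:\mathbb R^P\to\mathbb R^{n\times n}$ be smooth, let $\theta_0\in\mathbb R^P$, and put $L=\lfloor1/\alpha\rfloor$. Suppose that for every $S\in\Sigma_s$ there are points $\theta_t$ with*
$$\|\theta_t-\theta_0\|_\infty=O(t^\alpha),\qquad \Phi(\theta_t)=\Phi(\theta_0)+tS+o(t)\qquad(t\downarrow0).$$
*Then $\binom{P+Ls}{Ls}\ge\binom{n^2}s$.*

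*Proof of Theorem 2.* Apply the lemma with $\theta_t=E(tS)$. The standard binomial estimates give
$$\frac{3(P+Ls)}{Ls}\ge(n^2/s)^{1/L}.$$
Any $s$ fixed entries of $\Phi$ define a smooth map onto $\mathbb R^s$, so $P\ge s$. Hence $P+Ls\le2LP$, and the left side is at most $6P/s$. ∎

*Proof of Lemma D.1.* Let $\Psi$ be the degree-$L$ Taylor polynomial of $\Phi(\theta_0+\cdot)-\Phi(\theta_0)$. The remainder at $\theta_t-\theta_0$ is $O(t^{\alpha(L+1)})=o(t)$. Therefore $\Psi(\theta_t-\theta_0)/t\to S$.

For each set $I$ of $s$ positions, $\prod_{(i,j)\in I}\Psi_{ij}$ is a polynomial of degree at most $Ls$ in $P$ variables. If the claimed inequality fails, these polynomials are linearly dependent. Then some nonzero
$$f(X)=\sum_{|I|=s}c_I\prod_{(i,j)\in I}X_{ij}$$
satisfies $f\circ\Psi=0$. By homogeneity and continuity, $f$ vanishes on $\Sigma_s$. But its value at the indicator matrix of $I$ is $c_I$, a contradiction. ∎

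## E Encoding Low-Rank Matrices

We prove Theorem 3 using two lemmas. The first sparsifies a map on a moving subspace. The second handles one scale of singular values. Functions of symmetric matrices are applied to their eigenvalues, and $\|\cdot\|_2$ is the operator norm.

**Lemma E.1.** *There is a continuous map $\operatorname{Sp}(X,C)$ on pairs of $m\times m$ matrices such that $S=\operatorname{Sp}(X,C)$ satisfies:*

*(a) $Sv=Cv$ whenever $Xv=v$;*

*(b) $S$ has at most $2m\operatorname{rank}X$ nonzeros;*

*(c) $\|S\|_F\le3m\|C\|_F$.*

**Lemma E.2.** *Put $J=\log n+3$. Consider pairs of $n\times n$ matrices with $X$ symmetric, $0\preceq X\preceq I$, $AX=A$ and $\|A\|_2\le2$. There are bounded continuous functions $T_i(X,A)$, each an $n\times n$ matrix with at most $4n\operatorname{rank}X$ nonzeros, such that $A=T_J\cdots T_1$.*

*Proof of Theorem 3.* Let $\beta_a(x)=\min\{1,(a+1-|x|)_+\}$. For $t\in\mathbb Z$, let $B_{a,t}$ be the function $\sigma\mapsto\beta_a(\log\sigma-t)$, extended by zero at $\sigma=0$, applied to $(M^TM)^{1/2}$. It is continuous in $M$. Set
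$$A_t=2^{-t}MB_{0,t},\qquad X_t=B_{1,t},\qquad p_t=2\sum_{t'>t}\operatorname{tr}B_{2,t'}.$$
Each pair $(X_t,A_t)$ meets the hypotheses of Lemma E.2. The integer translates of $\beta_a$ sum to $2a+1$, and at most four translates of $\beta_1$ are nonzero at any point. Hence
$$M=\sum_t2^tA_t,\qquad\sum_t\operatorname{rank}X_t\le4r,\qquad0\le p_t\le10r.$$
The sum defining $p_t$ is locally finite, so $p_t$ is continuous.

Call $t$ *active* if $X_t\ne0$. Inactive scales have $T_i(X_t,A_t)=0$. An active scale has $\operatorname{tr}B_{2,t}\ge1$, so the numbers $p_t$ of distinct active scales differ by at least two.

We distribute the scales over blocks $a=0,\dots,10r$ with weights $\lambda_{t,a}=\beta_0(a-p_t)$. These sum to one over $a$. Each scale uses at most two blocks, and each block is used by at most one active scale. Define
$$W_{i,a}=\sum_t(2^t\lambda_{t,a})^{1/J}\,T_i(X_t,A_t).$$
On a bounded set of matrices $M$, the terms vanish for large $t$ and are $O(2^{t/J})$ as $t\to-\infty$. The series thus converges locally uniformly, and $W_{i,a}$ is continuous.

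Since no block holds two active scales, $\sum_aW_{J,a}\cdots W_{1,a}=M$. Writing $W_i=\bigoplus_aW_{i,a}$, we obtain
$$M=[\,I\ \cdots\ I\,]\;W_J\cdots W_1\;[\,I\ \cdots\ I\,]^T.$$
Each of these $O(\log n)$ factors has at most $32nr$ nonzeros and dimensions at most $11nr$. Pad them to a power-of-two order between $32nr$ and $64nr$, and apply Corollary 4. ∎

*Proof of Lemma E.1.* Fix numbers $g_{ij}\in[1,2]$ that are algebraically independent over $\mathbb Q$, and a number $0<\eta\le1$ to be chosen. For $\|C\|_F=1$, let $(S,Z)$ be the unique minimizer of
$$\sum_{i,j}g_{ij}|S_{ij}|+\frac\eta2\big(\|S\|_F^2+\|Z\|_F^2\big)\qquad\text{subject to}\qquad SX-Z(I-X)=CX.$$
The constraint gives (a). Comparison with the feasible point $(C,0)$ bounds the objective by $3m$, which gives (c).

The constraint map sends $(Y,-Y)$ to $Y$, whatever $X$ is. So a feasible point can be corrected by a small amount to remain feasible after a small change in $(X,C)$. The minimizers are bounded. It follows that every limit point of minimizers along a convergent sequence of data is feasible and optimal for the limiting data. Uniqueness then gives continuity.

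The optimality conditions provide a multiplier $Y$ such that $H=YX^T$ has entries
$$H_{ij}=g_{ij}\sigma_{ij}+\eta S_{ij},$$
where $|\sigma_{ij}|\le1$, with equality on the support of $S$. Suppose (b) fails for some data along a sequence $\eta\to0$. Pass to a subsequence on which $\rho=\operatorname{rank}X$ and the support of $S$ are constant, and on which the bounded matrices $H$ converge.

The limit has rank at most $\rho$, and more than $2m\rho$ of its entries equal $\pm g_{ij}$. But the entries of such a matrix lie in a field generated by $2m\rho$ numbers. This contradicts algebraic independence. So one sufficiently small $\eta$ gives (b) for all data.

Finally, extend the map by positive homogeneity in $C$. The bound (c) gives continuity at $C=0$. ∎

*Proof of Lemma E.2.* Write $k=\log n$, $\rho=\operatorname{rank}X$ and $\tau=1/(8n(k+1)^2)$. For $x\ge0$, put
$$\chi(x)=\min\{1,x/\tau\},\qquad\phi(x)=\min\{1,(x/\tau-1)_+\}.$$
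Then $\chi\phi=\phi$ and $x(1-\phi(x))^2\le2\tau$. Let $X^{(\ell)}$ be the block-diagonal part of $X$ with blocks of order $2^\ell$. Define $G_\ell=\phi(X^{(\ell)})$ and $G=G_k\cdots G_0$.

*Step 1: $G$ is a product of sparse matrices.* On each diagonal block of order $2^\ell$, the matrix $\chi(X^{(\ell-1)})$ has rank at most $2\rho$. Apply $\operatorname{Sp}$ to $(\chi(X^{(\ell-1)}),G_\ell)$ block by block, and call the result $G'_\ell$. It has at most $4n\rho$ nonzeros. Since $\chi\phi=\phi$, we have $G'_\ell G_{\ell-1}=G_\ell G_{\ell-1}$. Therefore $G=G'_k\cdots G'_1G_0$. The factor $G_0$ is diagonal, and is zero if $\rho=0$.

*Step 2: $G$ loses nothing that $A$ needs.* Since $X^2\preceq X$ and $G_\ell$ is block diagonal,
$$\|X(I-G_\ell)\|_F^2\le\operatorname{tr}\big(X(I-G_\ell)^2\big)=\operatorname{tr}\big(X^{(\ell)}(I-G_\ell)^2\big)\le2\tau n.$$
We also have $\|G_\ell\|_2\le1$ and $I-G=\sum_{\ell=0}^k(I-G_\ell)G_{\ell-1}\cdots G_0$. Hence
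$$\|X(I-G)\|_2\le(k+1)\sqrt{2\tau n}=\tfrac12.$$
Thus $R=I-X(I-G)$ is invertible, with $\|R^{-1}\|_2\le2$. From $AX=A$ we get $AR=AG$.

*Step 3: correct both ends.* Set
$$U=\operatorname{Sp}(\chi(X),A),\qquad V=\operatorname{Sp}(R^TXR^{-T},R^{-T})^T.$$
Each has at most $2n\rho$ nonzeros. Since $\chi(X)G=G$, we have $UG=AG$. The columns of $R^TA^T$ are fixed by $R^TXR^{-T}$, so $V^TR^TA^T=A^T$. Consequently
$$A=ARV=AGV=U\,G'_k\cdots G'_1\,G_0\,V.$$
These $k+3$ factors are continuous, and they are bounded by Lemma E.1(c). ∎

## F Topological Obstructions

We use the Borsuk–Ulam theorem in the following form: every continuous odd map from the sphere $\mathbb S^m$ to $\mathbb R^m$ has a zero.

*Proof of Proposition 5.* For $u\in\mathbb S^{n-1}$, run the network with weights $E(uu^T)$ on input $u$. The vector of values on a given level is continuous and odd in $u$. It is never zero, because the output is $u$. So the level has at least $n$ nodes. ∎

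*Proof of Proposition 6.* Let the network have $P$ weights, and put $m=n/2$. Mark the $m$ non-input nodes of largest in-degree. Every other node has in-degree at most $2P/n$.

Choose an $n\times(m+1)$ matrix $G$ in which any $m+1$ rows are independent. For $z\in\mathbb S^m$, at most $m$ entries of $Gz$ vanish. By compactness, we can scale $G$ so that at least $n/2$ entries always have absolute value at least one. Then $u(z)=\operatorname{clip}(Gz,1)$ is continuous and odd, and has at least $n/2$ entries equal to $\pm1$.

Run the network with weights $E(uu^T)$ on input $u=u(z)$. By Borsuk–Ulam, all marked nodes carry zero for some $z$. Deleting their incoming edges then leaves the output $\|u\|_2^2\,u$ unchanged, and some entry of this output has absolute value at least $n/2$.

After the deletion, each output is connected to at most $(2P/n)^L$ inputs. Each coefficient has absolute value at most $K$, because $\|uu^T\|_\infty=1$. Therefore $K(2P/n)^L\ge n/2$. ∎

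*Proof of Proposition 7.* For a unit quaternion $z\in\mathbb S^3$, let $M(z)$ be left multiplication by $z$ on $\mathbb R^4$, extended by the identity on the other coordinates. It has at most $n+12$ nonzeros. It is classical that $z\mapsto M(z)$ generates $\pi_3(SO(n))\cong\mathbb Z$ for $n\ge5$ (Steenrod, 1951). So this map is not null-homotopic in $GL_n(\mathbb R)$.

Suppose a continuous encoder of expansion one exists. Since $M(z)$ is invertible, every butterfly factor is invertible. Up to a fixed reordering of coordinates, each factor is a direct sum of $2\times2$ blocks, and each block is a continuous map $\mathbb S^3\to GL_2(\mathbb R)$.

Both components of $GL_2(\mathbb R)$ are homotopy equivalent to a circle, so all these maps are null-homotopic. Multiplying the homotopies contracts $z\mapsto M(z)$ within $GL_n(\mathbb R)$, a contradiction. ∎
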